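# Average Curvature Majorizes the Multinomial Logistic Risk under Strongly Log-Concave Designs, with Consequences for Dimension Reduction and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for sparse and reduced-rank multinomial logistic regression often replace the loss by a quadratic bound built from worst-case curvature, and they slow down as class probabilities shrink. We prove that, for strongly log-concave features and a refitted intercept, the average Hessian at the current point already gives a global upper bound on the population risk. This holds for every number of classes and every label distribution. For Gaussian features, and rank and sparsity levels at least the true ones, the nonconvex population problem then inherits the landscape of least squares. The resulting majorization-minimization iteration converges geometrically from every starting point, at a rate that depends only on the largest standard deviation of a true log-odds. We obtain finite-sample versions for Gaussian features when the least squares subproblems are solved exactly and the sample size exceeds the model dimension by a factor polynomial in the signal strength and the inverse of the smallest class frequency, up to logarithms. As a by-product, the squared Wasserstein distance from any distribution with finite second moment to a centered Gaussian is convex in the Gaussian's covariance.

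**Keywords:** multinomial logistic regression • majorization-minimization • reduced-rank regression • variable selection • log-concavity

## 1. Introduction

Multinomial logistic regression is the standard model for relating a categorical response to a set of features. With many features and classes, its coefficient matrix needs additional structure. A rank constraint reduces the dimension (Anderson 1984, Yee and Hastie 2003), and a limit on the number of nonzero rows selects variables.

Wen et al. (2023) impose both constraints and reduce the problem to a sequence of least squares problems by majorization-minimization (MM). Their aim is a guarantee for the computed estimator under design conditions of the kind used in linear regression. The logistic link nevertheless has a large effect on that guarantee. Their contraction factor is $1-2\zeta(1-\zeta)$, where $\zeta$ is the smallest fitted probability over a parameter ball. With $q$ classes, $\zeta\le 1/(q-1)$, and $\zeta$ can be exponentially small in the signal strength.

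This paper asks whether the multinomial problem is really harder than its least squares counterpart. The answer rests on a new inequality. Worst-case curvature is needed to majorize the loss of each observation, but for strongly log-concave features, average curvature suffices to majorize the expected loss.

### 1.1. Main Contributions

First, we prove the majorization inequality for the population risk, assuming strongly log-concave features and a refitted intercept (Theorem 1). Its curvature matrix is optimal for Gaussian features whenever the current coefficient matrix has deficient row rank. In the Gaussian case, the inequality says that the log-partition part of the risk, although convex in the coefficients, is concave in the covariance of the logits (Corollary 1).

Second, we analyze the constrained population problem for Gaussian features, with rank and sparsity levels at least the true ones. The rank-constrained risk has no spurious local minimum. Under a condition on the feature covariance alone, exchanging one variable at a time cannot stall at a wrong support (Theorem 2). The MM iteration contracts the excess risk by the factor $1-1/\{12(1+\beta_*^2)\}$, where $\beta_*$ is the largest standard deviation of a true log-odds (Theorem 3). This factor does not involve the dimension, the number of classes, the class probabilities, or the starting point.

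Third, we give sample versions of the convergence and rank-landscape results in the same Gaussian setting (Theorem 4). They require a polynomial sample size condition. The first assumes exact least squares steps, and the second covers local minimizers in a bounded region.

### 1.2. Literature Review

The fixed quadratic bound for the multinomial loss is due to Böhning (1992). Bounds of this kind underlie the reduced-rank algorithms of She (2013), Wen et al. (2023), and Heng et al. (2025). Jaakkola and Jordan (2000) obtained an adaptive bound for two classes from concavity in the squared logit. Bouchard (2007) and Jebara and Choromanska (2012) gave multiclass bounds. All of these hold observation by observation, and any such bound overstates some curvatures by a factor of order $q/\log q$ (Example 1).

The matrix we use is the Kronecker-factored curvature of Martens and Grosse (2015), introduced as a local approximation and used with damping. To our knowledge, it was not known to give a global majorizer. Related least squares iterations appear in Agarwal et al. (2014). The link between generalized linear models and least squares through Stein's identity goes back to Brillinger (1982) and Li and Duan (1989); see also Erdogdu et al. (2019). That identity matches gradients, whereas our inequality compares function values at distant points.

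Rank-constrained least squares has no spurious local minimum (Baldi and Hornik 1989), but other convex losses can have them (Trager et al. 2020), already at restricted condition number three (Zhang et al. 2019). General guarantees for hard thresholding enlarge the sparsity level by a power of the condition number (Jain et al. 2014). Some such enlargement is unavoidable in the worst case under a complexity hypothesis (Lin et al. 2026). For two classes and Gaussian features, Chardon et al. (2024) and Matsumoto and Mazumdar (2025) obtain statistical guarantees with sharper dependence on the signal than ours.

Our main tool is the Bochner method for matrix-valued Brascamp–Lieb inequalities, developed by Raufi (2013) and Cordero-Erausquin (2019). The positivity we need is a real form of a classical fact, the Nakano semipositivity of the tangent bundle of projective space (Demailly 2012). We verify it directly.

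### 1.3. Organization

Section 2 presents the model and algorithm. Section 3 states the theoretical results, and Section 4 examines their sharpness through analytic examples. Section 5 concludes. Proofs are in the appendix.

## 2. Method and Algorithm

Table 1 collects the notation.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $n,p,q$ | Numbers of observations, features, and classes |
| $\pi_k$, $\pi_{\min}$ | Marginal probability of class $k$ and the smallest of these |
| $\mathcal C$ | Matrices in $\mathbb R^{p\times(q-1)}$ with rank at most $r$ and at most $s$ nonzero rows |
| $L$, $L_n$ | Population and sample risks, with the intercept refitted |
| $H(C)$ | Average Hessian of the log-partition function at $C$ |
| $S(\cdot\mid C)$ | Surrogate function at $C$ |
| $\beta(C)$ | Largest standard deviation of a log-odds under $C$ |

### 2.1. The Constrained Risk

Let $x\in\mathbb R^p$ be the feature vector. Take class 1 as the pivot, and let $y\in\{0,1\}^{q-1}$ indicate classes $2,\dots,q$. Assume $\pi_{\min}>0$ and put $\pi=\mathbb Ey$. Define
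$$
\psi(\eta)=\log\Big(1+\sum_{k=2}^q e^{\eta_k}\Big),\qquad P=\nabla\psi,\qquad W=\nabla^2\psi=\operatorname{diag}(P)-PP^\top\succ0,
$$
and $P_1=1-\sum_{k\ge2}P_k$. Logit vectors are extended by a zero entry for class 1, and coefficient matrices $C=(c_2,\dots,c_q)$ by $c_1=0$. Then $u^\top Wv$ is a covariance over the classes:
$$
u^\top Wv=\frac12\sum_{k,l=1}^qP_kP_l(u_k-u_l)(v_k-v_l).\tag{1}
$$

Unlike Wen et al. (2023), we include a free intercept. The population risk is
$$
L(C)=\min_a\ \mathbb E\big[\psi(a+C^\top x)-y^\top(a+C^\top x)\big],
$$
and $L_n$ replaces $\mathbb E$ by the sample mean $\mathbb E_n$. Given $r\ge1$ and $1\le s\le p$, the goal is to minimize the risk over $\mathcal C$.

**Proposition 1.** *If $x$ has finite moments of all orders, the minimizing intercept $a(C)$ is unique and smooth in $C$. With $P$ and $W$ evaluated at $a(C)+C^\top x$, we have $\mathbb EP=\pi$ and*
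$$
\nabla L(C)=\mathbb E[x(P-y)^\top],\qquad 
\nabla^2L(C)[D,D]=\min_\alpha\mathbb E\big[(\alpha+D^\top x)^\top W(\alpha+D^\top x)\big].\tag{2}
$$

### 2.2. Average-Hessian MM Algorithm

Let $\Sigma\succ0$ be the matrix in Condition 3.1 below, which is the covariance for Gaussian features. Put
$$
H(C)=\mathbb E\,W(a(C)+C^\top x),\qquad \|D\|_H^2=\operatorname{tr}(D^\top\Sigma DH),
$$
and define
$$
S(C'\mid C)=L(C)+\langle\nabla L(C),C'-C\rangle+\tfrac12\|C'-C\|_{H(C)}^2.
$$
The surrogate of Wen et al. (2023) corresponds to replacing $H(C)$ by $I/2$.

Right multiplication by an invertible matrix preserves both rank and row support. Minimizing $S$ over $\mathcal C$ is therefore an ordinary sparse reduced-rank least squares problem. Algorithm 1 is the sample version, in which $X^\top X/n$ replaces $\Sigma$.

**Algorithm 1** (Average-Hessian MM)

**Input:** Matrices $X$ and $Y$ with rows $x_i^\top$ and $y_i^\top$, rank $r$, sparsity $s$.

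Set $C^0=0$. For $m=0,1,\dots$:

1. Fit the intercept $\hat a$ with $C^m$ fixed. Let $\hat P$ have rows $P(\hat a+C^{m\top}x_i)^\top$.
2. Set $\hat H=n^{-1}\sum_iW(\hat a+C^{m\top}x_i)$.
3. Set $Z=XC^m\hat H^{1/2}+(Y-\hat P)\hat H^{-1/2}$.
4. Find $\hat\Theta\in\arg\min_{\Theta\in\mathcal C}\|Z-X\Theta\|_F^2$, and set $C^{m+1}=\hat\Theta\hat H^{-1/2}$.

**Remark 1.** The algorithm has no step size or damping parameter. When $s=p$, Step 4 is solved by a singular value decomposition. When $s<p$, it is a best-subset least squares problem, and we make no claim about its computational cost.

## 3. Theoretical Properties

### 3.1. Preliminaries

**Condition 3.1.** *The vector $x$ has density $\exp\{-x^\top\Sigma^{-1}x/2-U(x)\}$, where $U:\mathbb R^p\to(-\infty,\infty]$ is convex.*

**Condition 3.2.** *We have $x\sim N(0,\Sigma)$, and $L$ has an unconstrained minimizer $C^*$ that belongs to $\mathcal C$.*

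**Condition 3.3.** *The matrix $\Sigma$ has unit diagonal. For all disjoint sets $\mathcal A,\mathcal B$ of size at most $s$, we have $\lambda_{\min}(\Sigma_{\mathcal{AA}})\ge c_->0$ and $\|\Sigma_{\mathcal{AB}}\|_{\rm op}\le\theta$, where $\theta(1+2\theta)<c_-^2$.*

**Remark 2.** Condition 3.1 is strong log-concavity. It covers Gaussian distributions and their restrictions to convex sets, and it does not restrict the labels. Condition 3.2 holds for a correctly specified model with Gaussian features whenever $r$ and $s$ are at least the true values. Equality is allowed. No condition bounds the conditional class probabilities away from zero.

**Remark 3.** Condition 3.3 is used only in Theorem 2(iii). It does not involve $r$, and it is implied by the condition $\gamma<1$ of Wen et al. (2023) with $\Sigma$ in place of $X^\top X/n$.

We measure the signal by
$$
\beta(C)=\max_{1\le k,l\le q}\|\Sigma^{1/2}(c_k-c_l)\|,\qquad\beta_*=\beta(C^*),
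$$
and write $\Delta(C)=L(C)-L(C^*)$.

### 3.2. Main Results

**Theorem 1** (Majorization by the Average Hessian). *Under Condition 3.1,*
$$
L(C')\le S(C'\mid C)\qquad\text{for all }C,C'\in\mathbb R^{p\times(q-1)}.\tag{3}
$$
*If $x\sim N(0,\Sigma)$ and $\operatorname{rank}(C)<p$, every symmetric matrix that can replace $H(C)$ in (3) for all $C'$ dominates $H(C)$.*

A first-order expansion with the curvature measured at one point thus bounds the risk everywhere. For Gaussian features, this reflects a concavity property. For $K\succeq0$, define
$$
F(K)=\min_a\{\mathbb E\psi(a+g)-\pi^\top a\},\qquad g\sim N(0,K).
$$
When $x\sim N(0,\Sigma)$, we have $L(C)=F(C^\top\Sigma C)-\langle\mathbb E[xy^\top],C\rangle$.

**Corollary 1** (Concavity in the Covariance). *For every $q$ and all positive class probabilities, $F$ is concave on the positive semidefinite cone. Consequently, for every distribution $\nu$ on $\mathbb R^p$ with finite second moment, the squared 2-Wasserstein distance $\mathcal W_2^2(N(0,\Sigma),\nu)$ is convex in $\Sigma\succeq0$.*

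The second statement is well known for Gaussian $\nu$ (Bhatia et al. 2019). We next turn to the constrained problem.

**Theorem 2** (Absence of Spurious Optima). *Suppose Condition 3.2 holds.*

*(i) Let $C$ minimize $L$ over an arbitrary set $\mathcal N$. Put $H=H(C)$ and $\Theta^*=C^*H(C^*)H^{-1/2}$, a matrix with the same rank and row support as $C^*$. Then $C$ also minimizes $\|\Sigma^{1/2}(C'H^{1/2}-\Theta^*)\|_F$ over $C'\in\mathcal N$.*

*(ii) If $s=p$, then $C^*$ is the only local minimizer of $L$ on $\mathcal C$.*

*(iii) Suppose Condition 3.3 also holds. Let $C\in\mathcal C$ be supported in a set $\mathcal A$ of size $s$. If $C\ne C^*$, some matrix in $\mathcal C$ has smaller risk and is supported either in $\mathcal A$ or in a set obtained from $\mathcal A$ by exchanging one index.*

Part (i) says that a local search can stall on the multinomial risk only where it stalls on a noiseless least squares problem. Part (ii) can also be derived from Stein's identity alone. Parts (i) and (iii) concern moves of finite size and use Theorem 1.

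**Theorem 3** (Global Geometric Convergence). *Suppose Condition 3.2 holds. For arbitrary $C^0$, let $C^{m+1}$ minimize $S(\cdot\mid C^m)$ over $\mathcal C$. For every $m\ge1$, the matrix $C^m$ has the same row support and column space as $C^*$, and*
$$
\Delta(C^m)\le\Big(1-\frac1{12(1+\beta_*^2)}\Big)^m\Delta(C^0).
$$

For finite samples, define
$$
d=r(s+q)+s\log(ep/s),\qquad \delta_n=\frac{d\,\log(en)\log(e/\pi_{\min})}{n}.
$$

**Theorem 4** (Finite-Sample Guarantees). *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Suppose the observations are independent copies of $(x,y)$ and Condition 3.2 holds. Let $b\ge1+\beta_*$ satisfy $\delta_n\le\kappa_1\pi_{\min}^7/b^{14}$. With probability at least $1-1/n$:*

*(i) The iterates of Algorithm 1 satisfy, for all $m$,*
$$
\Delta(C^m)\le\Big(1-\frac1{24b^2}\Big)^m\log q+\kappa_2b^6\delta_n.
$$

*(ii) If $s=p$, every local minimizer $C$ of $L_n$ on $\mathcal C$ with $1+\beta(C)\le b$ satisfies $\Delta(C)\le\kappa_2b^6\delta_n$.*

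The same sample is used in every iteration, and the bounds do not depend on the conditioning of $\Sigma$. For bounded $b$, the statistical term is $d/n$ up to logarithms, which is the minimax order in sparse reduced-rank linear regression (She 2017).

## 4. Examples

**Example 1** (Bounds for Single Observations). Let $q\ge3$. Moving one logit from $0$ to $2\log q$, with the others at zero, raises $\psi$ by at least $\log q$. The linear term rises by only $2q^{-1}\log q$. Hence every quadratic majorizer of $\psi$ touching it at zero has diagonal curvatures at least $(1-2/q)/(2\log q)$, whereas $W_{kk}(0)<1/q$.

This slows the fixed-curvature iteration. Assume Condition 3.2 with $\Sigma=I$ and equally frequent classes. Replace $H(C)$ by $I/2$ and start at zero. By (6) below, the update $C-2\nabla L(C)$ stays in the column space of $C^*$, so the constraints are inactive. Theorem 1 and $H(C)\preceq I/q$ show that $\nabla L$ is $1/q$-Lipschitz. Thus $\|C^m-C^*\|_F\ge(1-2/q)^m\|C^*\|_F$, and halving the error takes order $q$ steps.

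**Example 2** (Dependence on the Signal). Take $p=1$, $\Sigma=1$, and two equally frequent classes. The iteration of Theorem 3 is $c\mapsto c-L'(c)/H(c)$. Its derivative at the optimum is
$$
1-\frac{\mathbb E[x^2W(\beta_*x)]}{\mathbb EW(\beta_*x)}\ge1-\frac{3.3}{\beta_*^2}.
$$
Indeed, $W$ is the logistic density, whose variance is below $3.3$, and the Gaussian weight decreases in $|x|$. The order $\beta_*^2$ is therefore sharp for this iteration.

**Example 3** (The Intercept Must Be Refitted). For two classes, $x\sim N(0,1)$, a fixed intercept $a$, and $w=W(a)$,
$$
\mathbb E\psi(a+tx)=\psi(a)+\tfrac12wt^2+\tfrac18w(1-6w)t^4+o(t^4).
$$
Without refitting, (3) fails at $C=0$ whenever $w<1/6$.

**Example 4** (A Design Condition Is Needed). Let $x$ be uniform on $\{-1,1\}$, with two equally frequent classes. Up to a linear term, $L(c)=\log(2\cosh(c/2))$. For any fixed $\Sigma$, we have $S(0\mid c)\to0$ as $c\to\infty$, whereas $L(0)=\log2$. In particular, (3) cannot hold for every empirical distribution.

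## 5. Discussion

For strongly log-concave features, average curvature is a global bound for the multinomial risk with a refitted intercept. For Gaussian features and constraints that contain the optimum, it reduces the population problem to least squares and removes the class probabilities from the convergence rate.

Several restrictions remain. Theorems 2–4 use Gaussianity and do not cover a rank below the true rank. The powers of $b$ and $\pi_{\min}$ in Theorem 4 come from a crude bound on the iterates and are unlikely to be sharp. The sparse least squares subproblem also retains its combinatorial difficulty.

## Appendix. Proofs

Except in the proof of Theorem 2 and the Wasserstein statement, we replace $x$ by $\Sigma^{-1/2}x$ and $C$ by $\Sigma^{1/2}C$, so that $\Sigma=I$. This preserves the risks, the surrogates, and $\beta$. For a logit vector $\alpha$, write $\|\alpha\|_H^2=\alpha^\top H\alpha$ and $\beta(\alpha)=\max_{k,l}|\alpha_k-\alpha_l|$. Let $\|\cdot\|_\pi$ denote $\|\cdot\|_{H_0}$, where $H_0=\operatorname{diag}(\pi)-\pi\pi^\top$.

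### A. Proof of Proposition 1

The objective is smooth and strictly convex in $a$. It is coercive by Jensen's inequality and $\psi(a)-\pi^\top a\ge\pi_{\min}\beta(a)$. Its stationarity equation is $\mathbb EP=\pi$, whose Jacobian $\mathbb EW$ is invertible. The implicit function theorem gives smoothness. Formula (2) consists of the envelope identity and the Schur complement of the joint Hessian. ∎

### B. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Suppose Condition 3.1 holds with $\Sigma=I$. For any $a,C,D$, with $W=W(a+C^\top x)$,*
$$
\min_\alpha\mathbb E\big[(\alpha+D^\top x)^\top W(\alpha+D^\top x)\big]\le\operatorname{tr}(D\,\mathbb E[W]D^\top).
$$

**Proof.** We may assume that $x$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$. Indeed, $(x+\epsilon z)/\sqrt{1+\epsilon^2}$ has this property for an independent standard Gaussian $z$, because strong log-concavity is preserved by convolution (Saumard and Wellner 2014). Both sides converge as $\epsilon\to0$, the left side being a Schur complement of convergent moments.

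*Step 1: derivatives of the weight.* Let $v_j$ be row $j$ of $C$, written as a column. With $\circ$ denoting the entrywise product, define
$$
\Gamma_ju=v_j\circ u-(P^\top u)v_j-(P^\top v_j)u.
$$
Since $\partial_jP=Wv_j$, direct multiplication gives
$$
\partial_jW=W\Gamma_j,\qquad(\partial_k\Gamma_j)u=-(u^\top Wv_k)v_j-(v_j^\top Wv_k)u.\tag{4}
$$

*Step 2: a Bochner identity.* For functions $f,g:\mathbb R^p\to\mathbb R^{q-1}$, set
$$
(f,g)=\mathbb E[f^\top Wg],\qquad \mathcal E(f)=\sum_j(\partial_jf,\partial_jf),\qquad 
\mathcal Lg=\sum_j\{-\partial_j^2g+(\partial_jV-\Gamma_j)\partial_jg\}.
$$
Integration by parts gives $(f,\mathcal Lg)=\sum_j(\partial_jf,\partial_jg)$ for smooth $f,g$ when one of them has compact support.

Let $g$ be smooth and compactly supported, and write $g_j=\partial_jg$. Then
$$
\partial_k\mathcal Lg=\mathcal Lg_k+\sum_j(\partial_{jk}V-\partial_k\Gamma_j)g_j.
$$
Pairing with $g_k$ and summing over $k$ yields
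$$
(\mathcal Lg,\mathcal Lg)=\sum_k\mathcal E(g_k)+\mathbb E\sum_{j,k}(\partial_{jk}V)\,g_j^\top Wg_k+\mathbb ER,
$$
where, by (4),
$$
R=\sum_{j,k}\big\{(g_j^\top Wv_k)(v_j^\top Wg_k)+(v_j^\top Wv_k)(g_j^\top Wg_k)\big\}.
$$
For $M=\sum_jW^{1/2}g_jv_j^\top W^{1/2}$, we have
$$
R=\operatorname{tr}(M^2)+\operatorname{tr}(MM^\top)=\tfrac12\|M+M^\top\|_F^2\ge0.
$$
The matrix $(g_j^\top Wg_k)_{j,k}$ is positive semidefinite and $\nabla^2V\succeq I$. Therefore
$$
\mathcal E(g)\le(\mathcal Lg,\mathcal Lg).\tag{5}
$$

*Step 3: duality.* Suppose $(h,h)<\infty$ and $(h,\mathcal Lg)=0$ for all smooth compactly supported $g$. Then $\mathcal Lh=0$ in distributions. The principal part of $\mathcal L$ is the negative Laplacian and its coefficients are smooth, so $h$ is smooth.

For a smooth cutoff $\chi$, the identity $(\chi^2h,\mathcal Lh)=0$ gives
$$
\mathcal E(\chi h)=\mathbb E\big[\|\nabla\chi\|^2h^\top Wh\big].
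$$
Take $\chi=1$ on expanding balls, with $\|\nabla\chi\|_\infty\to0$. It follows that $h$ is constant. Hence every function of finite norm that is orthogonal to the constants is a limit of functions $\mathcal Lg$.

This applies to $f=\alpha+D^\top x$ with the minimizing $\alpha$. By Cauchy–Schwarz and (5),
$$
(f,\mathcal Lg)\le\mathcal E(f)^{1/2}(\mathcal Lg,\mathcal Lg)^{1/2}.
$$
Letting $\mathcal Lg\to f$ gives $(f,f)\le\mathcal E(f)=\operatorname{tr}(D\,\mathbb E[W]D^\top)$. ∎

**Proof of Theorem 1.** Lemma 1 is a local bound. To make it global, we join $C$ to $C'=C+D$ along a semicircle in an enlarged feature space.

Let $z\sim N(0,I_p)$ be independent of $(x,y)$. The vector $(x,z)$ satisfies Condition 3.1 with the identity matrix. Let $\tilde L$ be its risk, and define
$$
\phi(t)=\tilde L\begin{pmatrix}C+tD\\ \sigma_tD\end{pmatrix},\qquad \sigma_t=\sqrt{t(1-t)},\qquad0\le t\le1.
$$
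Then $\phi$ is continuous, $\phi(0)=L(C)$, and $\phi(1)=L(C')$.

Let $H_t$ be the average Hessian along this path and put $h_t=\|D\|_{H_t}^2$. Gaussian integration by parts in $z$ gives $\mathbb E[z(P-y)^\top]=\sigma_tDH_t$. By (2) and Lemma 1, for $0<t<1$,
$$
\phi'(t)=\langle\mathbb E[x(P-y)^\top],D\rangle+(\tfrac12-t)h_t,\qquad
\phi''(t)\le(1+\dot\sigma_t^2+\sigma_t\ddot\sigma_t)h_t=0.
$$
The last equality holds because $(\sigma_t^2)''=-2$. Thus $\phi(1)\le\phi(0)+\phi'(0+)$, which is (3).

For optimality, choose a unit vector $u$ with $C^\top u=0$ and let $D=uv^\top$. For Gaussian $x$, the variable $u^\top x$ is independent of $W$. Formula (2) then gives $\nabla^2L(C)[D,D]=v^\top H(C)v$. Expanding the proposed inequality at $C'=C+tD$ as $t\to0$ proves the claim. ∎

**Proof of Corollary 1.** For $x\sim N(0,I)$, integration by parts gives $\mathbb E[xP^\top]=CH(C)$. Apply (3) with $p=q-1$, $C=K^{1/2}$, and $C'=K'^{1/2}$. It becomes
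$$
F(K')\le F(K)+\tfrac12\langle H(K^{1/2}),K'-K\rangle.
$$
Thus $F$ is a minimum of affine functions and is concave.

Now let $\nu=\sum_k\pi_k\delta_{z_k}$ and $x\sim N(0,\Sigma)$. Kantorovich duality gives
$$
\mathcal W_2^2=\operatorname{tr}\Sigma+\sum_k\pi_k\|z_k\|^2-2\inf_a\Big\{\mathbb E\max_k(a_k+z_k^\top x)-\sum_k\pi_ka_k\Big\}.
$$
Let $Z$ have columns $z_k-z_1$ for $k\ge2$. Since $\max_k\eta_k\le\psi(\eta)\le\max_k\eta_k+\log q$, the infimum equals $\lim_{t\to\infty}F(t^2Z^\top\Sigma Z)/t$. This is concave in $\Sigma$. The general case follows by approximating $\nu$ in $\mathcal W_2$ by finitely supported distributions. ∎

### C. Proof of Theorem 2

**Lemma 2.** *Let $x\sim N(0,I)$. Evaluate $P$ and $W$ at $a+C^\top x$, and put $H=\mathbb EW$ and $\Lambda=1+\beta(C)^2/2$.*

*(a) For all classes $k,l$, vectors $u$, and scalars $t$,*
$$
\mathbb E[P_kP_l|u^\top x+t|]\ge\mathbb E[P_kP_l]\,\|u\|/(2\sqrt\Lambda).
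$$

*(b) For all $\alpha,D$, we have $|\mathbb E[\alpha^\top WD^\top x]|\le\beta(C)\|\alpha\|_H\|D\|_H$.*

*(c) If $a=a(C)$, then $H_0\preceq\Lambda H$ and $\nabla^2L(C)[D,D]\ge\|D\|_H^2/(4\Lambda)$.*

**Proof.** A variable with range at most $\beta(C)$ has variance at most $\beta(C)^2/4$. Hence $\|CWC^\top\|_{\rm op}\le\beta(C)^2/4$.

(a) Consider the density proportional to $P_kP_le^{-\|x\|^2/2}$. Its logarithm has Hessian $-I-2CWC^\top\succeq-\Lambda I$. Its conditional density $f$ on any line, with mode $t_0$, therefore satisfies $f(t)\ge f(t_0)e^{-\Lambda(t-t_0)^2/2}$. Integrating gives $\sup f\le\sqrt\Lambda/2$. The mean distance to any point is at least $1/(4\sup f)$. Average this bound over lines parallel to $u$.

(b) Integration by parts expresses the expectation as
$$
\mathbb E\sum_kP_k(\alpha_k-\bar\alpha)\langle c_k-\bar c,d_k-\bar d\rangle,
$$
where bars denote averages with weights $P_k$. Use $\|c_k-\bar c\|\le\beta(C)$ and Cauchy–Schwarz.

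(c) Since $\mathbb EP=\pi$, we have $\|\alpha\|_\pi^2=\|\alpha\|_H^2+\operatorname{Var}(\alpha^\top P)$. The Gaussian Poincaré inequality bounds the variance by $\mathbb E\|CW\alpha\|^2\le\beta(C)^2\|\alpha\|_H^2/4$. For the second claim, insert (1) into (2) and apply Cauchy–Schwarz and (a) to each pair. ∎

In particular, $L$ is strictly convex for Gaussian features.

**Proof of Theorem 2.** We retain a general $\Sigma$ here. Put $H=H(C)$ and
$$
T(C)=C^*H(C^*)H^{-1}\in\mathcal C.
$$
Gaussian integration by parts and $\nabla L(C^*)=0$ give
$$
\nabla L(C)=\Sigma\{CH-C^*H(C^*)\}=\Sigma\{C-T(C)\}H.\tag{6}
$$
Completing the square yields
$$
S(C'\mid C)=L(C)-\tfrac12\|T(C)-C\|_H^2+\tfrac12\|C'-T(C)\|_H^2.\tag{7}
$$

(i) For $C'\in\mathcal N$, Theorem 1 gives $S(C'\mid C)\ge L(C')\ge L(C)=S(C\mid C)$. Now apply (7).

For the remaining parts, write $\Theta=CH^{1/2}$. By (6) and strict convexity, $\Theta=\Theta^*$ implies $C=C^*$.

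(ii) By (i), $A=\Sigma^{1/2}\Theta$ locally minimizes the Frobenius distance to $A^*=\Sigma^{1/2}\Theta^*$ among matrices of rank at most $r$. Put $R=A^*-A$. If $\operatorname{rank}(A)<r$, rank-one perturbations show that $R=0$. Otherwise, left and right multiplication by matrices near the identity give $RA^\top=0$ and $A^\top R=0$. Then $r\ge\operatorname{rank}(A^*)=r+\operatorname{rank}(R)$, so again $R=0$.

(iii) Suppose no improvement of the stated kind exists. The least squares fit to $\Theta^*$ on any support is a left multiple of $\Theta^*$, so it has rank at most $r$. By (i), $\Theta$ is this fit on $\mathcal A$, and no exchange lowers the least squares objective.

Let $\mathcal A^*$ be the row support of $C^*$ and $\mathcal I=\mathcal A^*\setminus\mathcal A$. If $\mathcal I$ is empty, then $\Theta=\Theta^*$. Otherwise, put $G=\Sigma(\Theta^*-\Theta)$. We have $G_{\mathcal A\cdot}=0$ and
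$$
\Theta_{\mathcal A\cdot}=\Theta^*_{\mathcal A\cdot}+\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AI}}\Theta^*_{\mathcal I\cdot},\qquad
G_{\mathcal I\cdot}=(\Sigma_{\mathcal{II}}-\Sigma_{\mathcal{IA}}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AI}})\Theta^*_{\mathcal I\cdot}.
$$
Set $\rho=\|\Theta^*_{\mathcal I\cdot}\|_F/\sqrt{|\mathcal I|}>0$. Since $|\mathcal A\setminus\mathcal A^*|\ge|\mathcal I|$, there are $i\in\mathcal I$ and $j\in\mathcal A\setminus\mathcal A^*$ with
$$
\|G_{i\cdot}\|\ge(c_--\theta^2/c_-)\rho,\qquad\|\Theta_{j\cdot}\|\le\theta\rho/c_-.
$$
Condition 3.3 gives $\|G_{i\cdot}\|>(1+\theta)\|\Theta_{j\cdot}\|$. Deleting row $j$ and optimizing row $i$ changes the squared objective by
$$
\|\Theta_{j\cdot}\|^2-\|G_{i\cdot}+\Sigma_{ij}\Theta_{j\cdot}\|^2<0,
$$
a contradiction. ∎

### D. Proof of Theorem 3

The next inequality holds for every $C$, although its constant depends only on $C^*$.

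**Lemma 3.** *Under Condition 3.2, $\Delta(C)\le6(1+\beta_*^2)\|T(C)-C\|_{H(C)}^2$.*

**Proof.** Let $P,H$ correspond to $C$, and $P^*,H^*$ to $C^*$, each with its refitted intercept. Put
$$
D=C-C^*,\qquad N=\|D\|_H,\qquad J=\langle\nabla L(C),D\rangle,\qquad u_k=\log(P_k/P_k^*).
$$
Convexity gives $\Delta(C)\le J$. Since $\nabla L(C^*)=0$ and $\mathbb EP=\mathbb EP^*$,
$$
J=\mathbb E\sum_{k=1}^q(P_k-P_k^*)u_k,
$$
the sum of the two expected Kullback–Leibler divergences.

Write $Q_{kl}=P_kP_l$, $Q^*_{kl}=P_k^*P_l^*$, and $\rho_{kl}=\|d_k-d_l\|$. By (6), $\nabla L(C)=DH+C^*(H-H^*)$. Identity (1) then gives
$$
N^2\le J+\frac{\beta_*}2\,\mathbb E\sum_{k,l}|Q_{kl}-Q_{kl}^*|\rho_{kl}.\tag{8}
$$

Let $h_{kl}=(\sqrt{Q_{kl}}-\sqrt{Q_{kl}^*})^2$. The inequality $(v-w)\log(v/w)\ge4(\sqrt v-\sqrt w)^2$ implies $\mathbb E\sum_{k,l}h_{kl}\le J/2$. Suppressing indices,
$$
|Q-Q^*|\le2\sqrt{hQ}+h\,1\{Q^*>Q\},
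$$
and $h\le Q^*$ when $Q^*>Q$. Therefore, for every $\tau>0$,
$$
|Q-Q^*|\rho\le2\sqrt{hQ}\,\rho+\tau h+Q^*(\rho-\tau)_+.\tag{9}
$$
After summation and expectation, the first two terms contribute at most $2\sqrt J\,N$ and $\tau J/2$.

For the third term, take $\tau=4(1+\beta_*^2/2)^{1/2}$. The difference $u_k-u_l$ is affine in $x$ with slope $d_k-d_l$. Lemma 2(a) at $C^*$ and Jensen's inequality give
$$
\frac2\tau\,\mathbb E\sum_{k,l}Q_{kl}^*(\rho_{kl}-\tau)_+
\le\mathbb E\sum_{k,l}Q_{kl}^*(|u_k-u_l|-2)_+
\le2\,\mathbb E\sum_kP_k^*(|u_k|-1)_+\le2J.
$$
The last step uses $(|u|-1)_+\le e^u-1-u$ and $\sum_kP_k^*(e^{u_k}-1-u_k)=\mathrm{KL}(P^*\|P)$.

Substituting these bounds into (8) gives $N^2\le J+\beta_*\sqrt J\,N+\frac34\beta_*\tau J$. Hence
$$
N^2\le(2+\beta_*^2+\tfrac32\beta_*\tau)J\le6(1+\beta_*^2)J.
$$
Finally, (6) and Cauchy–Schwarz give $J\le\|T(C)-C\|_HN$. Combining the last two inequalities proves the lemma. ∎

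**Proof of Theorem 3.** By (7), $C^{m+1}=T(C^m)$. This is $C^*$ times an invertible matrix, which proves the claims about support and column space. By Theorem 1 and (7), the step lowers the risk by at least $\frac12\|T(C^m)-C^m\|_{H(C^m)}^2$. Apply Lemma 3. ∎

### E. Proof of Theorem 4

Here $\kappa$ denotes an absolute constant that may change from line to line. After whitening, a row support corresponds to a subspace, of dimension equal to its size, that contains all columns of the matrix. Write
$$
b_C=1+\beta(C),\qquad\bar b=146b^3\log(eq)/\pi_{\min},\qquad\varepsilon=\kappa_0\sqrt{\delta_n},
$$
where $\kappa_0$ is a large absolute constant. Since $\log^4(eq)\le\kappa/\pi_{\min}$, choosing $\kappa_1$ small makes
$$
\varepsilon\,b\,\bar b^2/\pi_{\min}\tag{10}
$$
smaller than any prescribed absolute constant.

**Step 1. The excess risk controls the signal.** Centering the columns of $D$ with weights $\pi_k$ shows that
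$$
\beta(D)^2\le2\|D\|_\pi^2/\pi_{\min},\tag{11}
$$
and the same holds for logit vectors.

Let $D=C-C^*$. If $\beta(D)>b$, put $t=b/\beta(D)$. On the segment from $C^*$ to $C^*+tD$, Lemma 2(c) holds with $\Lambda\le3b^2$. Convexity and Taylor's formula give
$$
t\Delta(C)\ge\Delta(C^*+tD)\ge\frac{\|tD\|_\pi^2}{72b^4}\ge\frac{\pi_{\min}}{144b^2}.
$$
In all cases, therefore,
$$
b_C\le2b+144b^3\Delta(C)/\pi_{\min}.\tag{12}
$$
In particular, $\Delta(C)\le\log(eq)$ implies $b_C\le\bar b$.

**Step 2. Uniform deviations.** Consider pairs $(a,C)$ with $C\in\mathcal C$, $b_C\le\bar b$, and $\beta(a-a(C))\le0.01$. Such a change of intercept multiplies each $P_k$ by a factor between $e^{-0.01}$ and $e^{0.01}$. The same bounds hold for $W$ in the semidefinite order, because a variance is a minimum of weighted sums of squares.

Let $\xi=\alpha+D^\top x$ with $D\in\mathcal C-\mathcal C$, and put $\|\xi\|_\pi^2=\|\alpha\|_\pi^2+\|D\|_\pi^2$. We claim that, with probability at least $1-1/n$, uniformly over these parameters,
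$$
|(\mathbb E_n-\mathbb E)\xi^\top(P-y)|\le\varepsilon\|\xi\|_\pi,\qquad
|(\mathbb E_n-\mathbb E)\xi^\top W\xi|\le\frac{\varepsilon}{\pi_{\min}}\|\xi\|_\pi^2,\tag{13}
$$
and $\hat\Sigma=\mathbb E_n[xx^\top]$ has eigenvalues in $[0.99,1.01]$ on the subspace of every union of three supports.

The statement about $\hat\Sigma$ follows from Gaussian covariance concentration and a union bound (Vershynin 2018).

For (13), normalize $\|\xi\|_\pi=1$. Subtracting $\sum_k\pi_k\xi_k$ from all $q$ coordinates changes neither function. After doing so, $\sigma_k^2=\mathbb E\xi_k^2$ satisfies $\sum_k\pi_k\sigma_k^2=1$.

Let $\ell=\log(e/\pi_{\min})$. Let $w_k$ be either $P_k$ or the indicator of class $k$, so that $0\le w_k\le1$ and $\mathbb Ew_k\le2\pi_k$. Hölder's inequality with exponent $\ell$ gives
$$
\mathbb E[w_k|\xi_k|^j]\le2e\pi_k(2\sigma_k\sqrt{j\ell})^j.
$$
Jensen's inequality over the classes then yields, for $j\ge2$,
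$$
\mathbb E|\xi^\top(P-y)|^j\le(\kappa j\ell)^{j/2}\pi_{\min}^{1-j/2},\qquad
\mathbb E(\xi^\top W\xi)^j\le(\kappa j\ell)^j\pi_{\min}^{1-j}.
$$

Bernstein's inequality (Boucheron et al. 2013, theorem 2.10) states that if $\mathbb E|f|^j\le j!\,vM^{j-2}/2$ for all $j\ge2$, then $|(\mathbb E_n-\mathbb E)f|\le\sqrt{2vt/n}+Mt/n$ with probability at least $1-2e^{-t}$. Take $t=\kappa d\log(en)$ and use $\ell\le1/\pi_{\min}$. This proves (13), with $\varepsilon/2$ in place of $\varepsilon$, at each fixed parameter value.

It remains to discretize. Comparing $a(C)$ with the zero intercept gives
$$
\pi_{\min}\beta(a(C))\le\mathbb E\psi(C^\top x)\le\log q+q\bar b.
$$
All parameters are thus bounded by $n^\kappa$. On the covariance event, $|u^\top x_i|\le\sqrt{2n}\|u\|$ within each relevant subspace. For fixed supports, both the sample and population means are therefore $n^\kappa$-Lipschitz in the parameters.

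There are at most $(ep/s)^{3s}$ choices of supports. Factoring $C$ and $D$ describes the parameters by $O(r(s+q))$ polynomially bounded coordinates. Hence there is a net with at most $\exp\{\kappa d\log(en)\}$ points and approximation error at most $1/n$. A union bound proves the claim. We work on this event from now on.

**Step 3. The sample intercept, Hessian, and gradient.** Fix $C\in\mathcal C$ with $b_C\le\bar b$, and put $H=H(C)$. Lemma 2(c) gives $\|\cdot\|_\pi\le b_C\|\cdot\|_H$.

If $\|\alpha\|_H\le2\varepsilon b_C$, then (10) and (11) give $\beta(\alpha)\le0.01$. On the boundary of this ball, with $P$ evaluated at intercept $a(C)+\alpha$,
$$
\alpha^\top\mathbb E_n(P-y)\ge0.99\|\alpha\|_H^2-\varepsilon b_C\|\alpha\|_H>0.
$$
By convexity, the sample intercept $\hat a$ exists and satisfies $\|\hat a-a(C)\|_H\le2\varepsilon b_C$.

The second bound in (13) now gives $0.97H\preceq\hat H\preceq1.03H$. For $U,U'$ within a common union of three supports, it follows that
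$$
|\operatorname{tr}(U^\top\hat\Sigma U'\hat H)-\operatorname{tr}(U^\top U'H)|\le0.05\|U\|_H\|U'\|_H.\tag{14}
$$
For the gradient, apply the first bound in (13) at $\hat a$, and integrate Lemma 2(b) from $a(C)$ to $\hat a$. For $U\in\mathcal C-\mathcal C$, this gives
$$
|\langle\nabla L_n(C)-\nabla L(C),U\rangle|\le4\varepsilon b_C^2\|U\|_H.\tag{15}
$$

**Step 4. Proof of (i).** Suppose the current iterate $C$ has $\Delta(C)\le\log(eq)$. Let $C^+$ be the next iterate, and put
$$
T=T(C),\qquad g=\|T-C\|_H,\qquad U=C^+-T.
$$
The matrix $C^+$ minimizes the sample surrogate over $\mathcal C$, and $T$ is feasible. Hence
$$
\tfrac12\operatorname{tr}(U^\top\hat\Sigma U\hat H)\le-\langle\nabla L_n(C)+\hat\Sigma(T-C)\hat H,U\rangle.
$$
By (6), (14), and (15), we obtain $\|U\|_H\le9\varepsilon b_C^2+0.11g$. Theorem 1, (7), and Lemma 3 give
$$
\Delta(C^+)\le\Delta(C)-\frac{g^2}3+81\varepsilon^2b_C^4
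\le\Big(1-\frac1{18b^2}\Big)\Delta(C)+81\varepsilon^2b_C^4.
$$
By (12), $b_C^4\le128b^4+8\bar b^4\Delta(C)$. The smallness of (10) therefore yields
$$
\Delta(C^+)\le\Big(1-\frac1{24b^2}\Big)\Delta(C)+\kappa\varepsilon^2b^4.
$$
Initially, $\Delta(0)\le L(0)\le\log q$. The accumulated error is at most $24\kappa\varepsilon^2b^6\le1$. Thus $\Delta(C^m)\le\log(eq)$ holds by induction, and (i) follows.

**Step 5. Proof of (ii).** Let $C$ be a local minimizer with $b_C\le b$. For $D$ of rank at most two, choose $\alpha$ attaining the population minimum in (2). Its normal equation and Lemma 2(b) give $\|\alpha\|_H\le\beta(C)\|D\|_H$, so $\|\xi\|_\pi^2\le b^4\|D\|_H^2$. Use this $\alpha$ in the sample version of (2). Lemma 1 and (13) give
$$
\nabla^2L_n(C)[D,D]\le(e^{0.01}+\varepsilon b^4/\pi_{\min})\|D\|_H^2\le2\|D\|_H^2.\tag{16}
$$

Put
$$
\Theta=CH^{1/2},\qquad A=T(C)H^{1/2},\qquad G=\nabla L_n(C)H^{-1/2},\qquad E=G-(\Theta-A).
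$$
Let $\sigma_i(\cdot)$ denote singular values. By (6) and (15),
$$
\Big(\sum_{i\le2r}\sigma_i(E)^2\Big)^{1/2}\le4\varepsilon b^2.
$$

We claim that $\sigma_i(G)\le2\sigma_i(E)$ for all $i$. This is trivial if $G=0$, which local optimality forces when $\operatorname{rank}(\Theta)<r$. Otherwise, stationarity gives $\Theta^\top G=0$ and $G\Theta^\top=0$.

Let $(\sigma,u,v)$ be the $r$th singular triple of $\Theta$, and let $u',v'$ be leading singular vectors of $G$. The curve
$$
\Theta-\sigma uv^\top+\sigma(u+tu')(v-tv')^\top
$$
is feasible. By (16), the sample risk changes along it by at most $t^2\{2\sigma^2-\sigma\,\sigma_1(G)\}+o(t^2)$. Local optimality gives $\sigma_1(G)\le2\sigma_r(\Theta)$.

By orthogonality, the nonzero singular values of $\Theta-G=A-E$ are those of $\Theta$ together with those of $G$. Since $\operatorname{rank}(A)\le r$, Weyl's inequality gives
$$
\tfrac12\sigma_i(G)\le\sigma_{r+i}(A-E)\le\sigma_i(E),
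$$
which proves the claim.

Finally, $\Theta-A=G-E$ has rank at most $2r$, so $\|T(C)-C\|_H=\|\Theta-A\|_F\le12\varepsilon b^2$. Lemma 3 completes the proof. ∎
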